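# Minimax rates for prevalence estimation with aggregated covariates under general group testing protocols

Claude

*Autonomous unpublished manuscript*

**Abstract:** In some screening studies, only the sum of a covariate is recorded for each group of $\nu$ individuals. The existing nonparametric theory for the conditional prevalence in this setting assumes a lower bound on a Fourier transform that involves the unknown prevalence curve. We determine what can be achieved without that assumption, when $\nu$ is fixed, the covariate density is ordinary smooth, and the curve may be rougher than the density. We find the minimax exponent of the mean integrated squared error for every testing protocol that has finitely many possible reports and identifies the overall prevalence. The lower bounds require the density to be suitably regular away from one interior point of the interval of estimation. The exponent is determined by two integers attached to a complex polynomial curve. Testing each group as a whole admits no polynomial rate. Leaving one specimen out of the test in a random fraction of the groups gives the same exponent as testing everyone. That exponent is larger than the classical deconvolution exponent if the covariate density is known and $\nu\ge3$, and smaller if the density is unknown.

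**Keywords:** binary outcome, characteristic exponent, convolution root, deconvolution, minimax lower bound, pooled biomarker.

## 1 Introduction

Since Dorfman (1943), specimens have been combined before testing in order to reduce the cost of screening. A common target in such studies is the conditional prevalence $p(x)=P(Y=1|X=x)$, where $Y$ indicates disease and $X$ is a covariate. When $X$ is recorded for every individual, pooling the outcomes in groups of fixed size leaves the nonparametric rate of convergence unchanged; see Delaigle and Meister (2011). For homogeneous groups and for dilution effects, see Delaigle and Hall (2012, 2015).

Delaigle and Zhou (2015) treated the harder problem in which only the sum of the covariates is available in each group of size $\nu$. Let $f_X$ be the density of $X$ and put $m=(1-p)f_X$. In their ordinary smooth case, the Fourier transforms of $f_X$ and $m$ are bounded above and below in modulus by multiples of $(1+|t|)^{-\beta}$ and $(1+|t|)^{-\kappa}$, respectively. Define

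$$\alpha_k=\frac{2\kappa-1}{2k\kappa+2(\nu-k)\beta},\qquad 0\le k\le\nu. \tag{1.1}$$

For $\kappa<\beta$, this increases with $k$, and the mean integrated squared error (MISE) that they report is $O(n^{-\alpha_1})$, where $n$ is the number of groups. In their Section 7.2 they consider individually observed outcomes, a setting studied parametrically by Zhang and Albert (2011), and indicate that the rates are similar.

The lower bound on the transform of $m$ is not a smoothness condition, and an arbitrarily small perturbation of $p$ can destroy it. Conditions of this kind are also imposed in density estimation from sums. Meister (2007) obtained optimal rates under matching upper and lower bounds, and showed that identifiability can fail when the transform has zeros. Duval and Kappus (2017) allowed the two bounds to have different orders. Neither paper involves a response, so neither addresses how the attainable rate depends on the way the specimens are tested.

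We drop the lower bound on the transform of $m$ and answer that question for general testing protocols. To each protocol we attach an integer $d\in\{0,\ldots,\nu-1\}$ and an index $\mu\in\{1,2,\ldots,\infty\}$. For $1<\kappa<\beta$, and under the conditions of Section 4.1, the minimax MISE is

$$n^{-\min(\alpha_d,\,1/\mu)+o(1)}\ \text{ if } f_X \text{ is known},\qquad n^{-\min(\alpha_0,\,1/\mu)+o(1)}\ \text{ if } f_X \text{ is unknown}.$$

This has three consequences.

1. The usual test of the whole group has $\mu=\infty$. Without the lower bound assumed by Delaigle and Zhou (2015), no estimator has a uniform polynomial rate, even if $f_X$ is a known Laplace density. Individual outcomes do give polynomial rates, so the two kinds of data are far from equivalent.
2. With individual outcomes and known $f_X$, the exponent $\alpha_1$ can be raised to $\alpha_{\nu-1}$, and no further. The smoothness $\beta$ of the design then enters the denominator of (1.1) once instead of $\nu-1$ times.
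3. One test per group suffices to attain the exponent of individual testing. It is enough to omit one specimen from the test in a randomly chosen, recorded fraction of the groups.

Several ingredients come from earlier work. The exponent $\alpha_1$ is the classical one for deconvolution with error density $f_X^{*(\nu-1)}$; see Fan (1991) and Fan and Truong (1993). The exponent $\alpha_0$ has the form found by Duval and Kappus (2017) for densities. Multiplying part of a Fourier transform by a root of unity is the standard way to construct different functions with the same convolution power. The indices $d$ and $\mu$ are versions of the characteristic exponents of an algebraic curve; see Abhyankar and Moh (1973) and Wall (2004). To our knowledge, their role in this estimation problem and the resulting rates are new.

Section 2 describes the model and defines $d$ and $\mu$. Section 3 constructs the estimator, and Section 4 states the upper and lower bounds. Particular protocols are treated in Section 5. The proofs of the theorems are in Section A.

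## 2 Model, data and distributions

### 2.1 Model and data

The unobserved pairs $(X_{ij},Y_{ij})$, $i=1,\ldots,\nu$, $j=1,\ldots,n$, are independent copies of $(X,Y)$, and $\nu\ge2$ is fixed. Write $q=1-p$, so that $m=qf_X$.

A *protocol* is a known collection of probabilities $\pi(r|y)$ on a finite set of reports $r\in\{1,\ldots,J\}$, indexed by $y\in\{0,1\}^\nu$. We observe independent pairs $(S_j,W_j)$, where $S_j=\sum_iX_{ij}$ and, given all the variables of group $j$, the report $W_j$ has distribution $\pi(\cdot|Y_{1j},\ldots,Y_{\nu j})$. Reports that can never occur are discarded.

This definition covers tests of the whole group or of subgroups, and sequential retesting. It also covers random choices among these, test errors, and dilution effects that depend on the number of positive members.

### 2.2 Distribution of the data

Write $\phi_g(t)=\int e^{\mathrm itx}g(x)\,dx$, $\phi_X=\phi_{f_X}$ and $|y|=\sum_iy_i$. The joint density of $(S_j,W_j)$ at $(\cdot,r)$ is

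$$g_r=\sum_y\pi(r|y)\,m^{*(\nu-|y|)}*(f_X-m)^{*|y|}. \tag{2.1}$$

Define the polynomials

$$P_r(z)=\sum_y\pi(r|y)\,z^{\nu-|y|}(1-z)^{|y|},\qquad \mathbf P=(P_1,\ldots,P_J)^{\mathrm T}.$$

For $z\in[0,1]$, $\mathbf P(z)$ is the distribution of the report when each member is negative with probability $z$. We assume throughout that $\mathbf P$ is one-to-one on $[0,1]$, which means that the reports identify the overall prevalence.

If $\phi_X$ has no zeros, (2.1) gives

$$\boldsymbol\psi(t):=\big(\phi_{g_1}(t),\ldots,\phi_{g_J}(t)\big)^{\mathrm T}=\phi_X^\nu(t)\,\mathbf P\{z(t)\},\qquad z(t)=\phi_m(t)/\phi_X(t). \tag{2.2}$$

The ratio $z(t)$ is complex and can be large. The difficulty of the problem therefore depends on $\mathbf P$ over the whole complex plane.

### 2.3 Two indices of a protocol

Let $\mathcal V$ be the linear span of $P_1,\ldots,P_J$. It contains the constants. Let $D\ge1$ be the largest degree in $\mathcal V$. In the two definitions below, any admissible choice of $P_*$ may be used.

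*At infinity.* Choose $P_*\in\mathcal V$ of degree $D$. For large $|u|$ there is a univalent change of variable $z=\zeta(u)=\lambda u+O(1)$, with $\lambda\ne0$, such that $P_*\{\zeta(u)\}=u^D$. Expand $\mathbf P\{\zeta(u)\}=\sum_{j\le D}\mathbf c_ju^j$ and put

$$d=\max\big\{k\ge1:\ \gcd\{j\ge k:\mathbf c_j\ne0\}=1\big\},$$

with $d=0$ if there is no such $k$. If $D=1$ then $d=1$, and otherwise $d<D$. Hence $d\le\nu-1$.

*At a point $z_0\in\mathbb C$.* Choose $P_*\in\mathcal V$ vanishing at $z_0$ to the smallest possible positive order $D_0$. For small $|u|$ there is a univalent change of variable $z=\zeta(u)$, with $\zeta(0)=z_0$, such that $P_*\{\zeta(u)\}=u^{D_0}$. Expand $\mathbf P\{\zeta(u)\}=\sum_{j\ge0}\mathbf c_ju^j$ and put

$$\mu(z_0)=\min\big\{k\ge1:\ \gcd\{1\le j\le k:\mathbf c_j\ne0\}=1\big\},$$

with $\mu(z_0)=\infty$ if there is no such $k$. We have $\mu(z_0)=1$ except at the finitely many zeros of $\mathbf P'$. Set $\mu=\max_{z_0}\mu(z_0)$, and interpret $1/\infty$ as $0$.

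## 3 Nonparametric estimator

Suppose that $\mu<\infty$. We invert (2.2) at each frequency $t\ge0$. Let $\mathbf e_r$ be the $r$th unit vector, let $|\cdot|$ denote the Euclidean norm on $\mathbb C^J$, and put

$$\hat{\boldsymbol\psi}(t)=n^{-1}\sum_{j=1}^n\mathbf e_{W_j}e^{\mathrm itS_j},\qquad \hat{\mathbf P}(t)=\hat{\boldsymbol\psi}(t)/\hat\phi_X^\nu(t).$$

If $f_X$ is known, take $\hat\phi_X=\phi_X$. Otherwise, as in Duval and Kappus (2017), take the continuous $\nu$th root of $\hat\phi_S(t)=n^{-1}\sum_je^{\mathrm itS_j}$ that equals 1 at zero.

Let $c_0$ be the constant of Lemma A.1, which depends only on the protocol. Choose $\eta_0>0$ sufficiently small, then $c_1>0$ sufficiently small, and set

$$T_0=c_1(n/\log n)^{1/(2\nu\beta)}.$$

If $f_X$ is known and $d\ge1$, let $T=n^{1/\{2d\kappa+2(\nu-d)\beta\}}$. In all other cases let $T=T_0$.

*Low frequencies.* The curve $\mathbf P$ may cross itself, and we use continuity in $t$ to stay on the correct branch. Fix a countable dense family in the space of continuous functions $\tilde z:[0,T_0]\to\mathbb C$ with $\tilde z(0)\in[0,1]$. Take its first member satisfying

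$$|\mathbf P\{\tilde z(t)\}-\hat{\mathbf P}(t)|<2\eta_0\{1+|\tilde z(t)|\}^D,\qquad 0\le t\le T_0. \tag{3.1}$$

Let $\hat z(t)$ minimise $|\mathbf P(\cdot)-\hat{\mathbf P}(t)|$ over the closed disc with centre $\tilde z(t)$ and radius $c_0\{1+|\tilde z(t)|\}/4$.

*High frequencies.* For $T_0<t\le T$, let $\hat z(t)$ minimise the same criterion over $\mathbb C$. In both steps, ties are broken lexicographically.

Put $\hat\phi_m=\hat\phi_X\hat z$, extend it to negative $t$ by conjugation, and define

$$\hat m(x)=(2\pi)^{-1}\int_{-T}^Te^{-\mathrm itx}\hat\phi_m(t)\,dt.$$

If $f_X$ is known, take $\hat f_X=f_X$. Otherwise obtain $\hat f_X$ from $\hat\phi_X$ in the same way, and truncate it from below at a positive lower bound for $f_X$ on the interval of estimation. Our estimator $\hat p$ is $1-\hat m/\hat f_X$, truncated to $[0,1]$. If $\hat\phi_X$ cannot be defined without zeros on $[0,T_0]$, or if (3.1) has no solution, we put $\hat p=0$.

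## 4 Theoretical properties

### 4.1 Smoothness classes

Fix $1<\kappa<\beta$, a compact interval $\mathcal I$ and a reference density $f_0$ with Fourier transform $\phi_0$. We use the following conditions.

(A1) For some $C_1>1$ and all $t$, $C_1^{-1}(1+|t|)^{-\beta}\le|\phi_0(t)|\le C_1(1+|t|)^{-\beta}$. Also, $\inf_{\mathcal I}f_0>0$, and $\int|x|^\gamma f_0(x)\,dx<\infty$ for some $\gamma\in(0,1]$.

(A2) The origin is interior to $\mathcal I$, $\phi_0$ is infinitely differentiable on $[1,\infty)$, and $\sup_{t\ge1}t^{\beta+k}|\phi_0^{(k)}(t)|<\infty$ for every $k$.

(A3) For some positive integer $k_0$, $\inf_x(1+|x|)^{2k_0}f_0(x)>0$.

The upper bounds need only (A1). Condition (A2) extends to all orders the bound on $\phi_X'$ in condition (Co1) of Delaigle and Zhou (2015). Condition (A3) serves only to sharpen the lower bounds.

If the origin is interior to $\mathcal I$, then (A1) and (A2) hold for $\phi_0(t)=(1+t^2)^{-\beta/2}$, which gives the Laplace density when $\beta=2$. An equal mixture of this density and a Student density satisfies all three conditions.

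Fix $B\ge C_1$. Let $\mathcal M$ be the class of pairs $(p,f_X)$ with $0\le p\le1$, $f_X=f_0$ and

$$|\phi_m(t)|\le B(1+|t|)^{-\kappa}\quad\text{for all }t. \tag{4.1}$$

This is the upper half of condition (5.2) of Delaigle and Zhou (2015). To describe an unknown design, let $\mathcal M^{\mathrm u}$ be the larger class in which (4.1) holds and $f_X$ is any density with

$$f_0/2\le f_X\le2f_0,\qquad |\phi_0|/2\le|\phi_X|\le2|\phi_0|.$$

The minimax risks are

$$\mathcal R_n=\inf_{\check p}\sup_{\mathcal M}E\int_{\mathcal I}(\check p-p)^2,\qquad \mathcal R_n^{\mathrm u}=\inf_{\check p}\sup_{\mathcal M^{\mathrm u}}E\int_{\mathcal I}(\check p-p)^2,$$

where the infima are over all estimators based on $(S_j,W_j)$, $j=1,\ldots,n$. Below, $c$ and $C$ denote positive constants that do not depend on $n$ or on the member of the class. All bounds are for sufficiently large $n$.

### 4.2 Upper and lower bounds

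The first theorem describes the estimator of Section 3; see Section A.2 for its proof.

**Theorem 4.1.** Assume (A1) and $\mu<\infty$. If $d\ge1$, the estimator that uses the known density satisfies

$$\sup_{\mathcal M}E\int_{\mathcal I}(\hat p-p)^2\le C\big(n^{-\alpha_d}+n^{-1/\mu}\big).$$

For every $d\ge0$, the estimator for an unknown density satisfies

$$\sup_{\mathcal M^{\mathrm u}}E\int_{\mathcal I}(\hat p-p)^2\le C\big\{(\log n/n)^{\alpha_0}+n^{-1/\mu}\big\}.$$

The next theorem shows that none of these exponents can be improved. It is proved in Sections A.3 and A.4.

**Theorem 4.2.** Assume (A1) and (A2), and let $1\le\mu\le\infty$. For every $\epsilon>0$ there is $c>0$ such that

$$\mathcal R_n\ge c\,n^{-\epsilon}\big(n^{-\alpha_d}+n^{-1/\mu}\big),\qquad \mathcal R_n^{\mathrm u}\ge c\,n^{-\epsilon}\big(n^{-\alpha_0}+n^{-1/\mu}\big).$$

If (A3) also holds, the second bound holds with $\epsilon=0$, and so does the first when $d\ge1$. If (A3) holds and $\mu=\infty$, then two members of $\mathcal M$ whose curves differ in $L_2(\mathcal I)$ give the same distribution of the data.

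Since $\mathcal R_n\le\mathcal R_n^{\mathrm u}\le C$, the two theorems determine both exponents.

**Corollary 4.1.** Under (A1) and (A2),

$$\lim_{n\to\infty}\frac{-\log\mathcal R_n}{\log n}=\min(\alpha_d,1/\mu),\qquad \lim_{n\to\infty}\frac{-\log\mathcal R_n^{\mathrm u}}{\log n}=\min(\alpha_0,1/\mu).$$

If also (A3) holds and $d\ge1$, then $\mathcal R_n\asymp n^{-\min(\alpha_d,1/\mu)}$.

The exponent $\alpha_d$ has a simple interpretation. At frequency $t$, we observe $\mathbf P\{z(t)\}$ with an error of order $n^{-1/2}t^{\nu\beta}$, and $|z(t)|$ can be of order $t^{\beta-\kappa}$. For $d\ge1$, two points of that modulus which are a comparable distance apart can have images separated by only $t^{d(\beta-\kappa)}$. Equating this separation with the error gives the cut-off $T$ of Section 3.

**Remark 4.1.** (Rare diseases.) The proof shows that the lower bounds persist if $p$ is known to lie within any fixed positive uniform distance of a given constant in $(0,1)$, however small that constant is.

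**Remark 4.2.** (Scope.) Our classes omit the lower bound on $|\phi_m|$ and the derivative bounds in condition (Co1) of Delaigle and Zhou (2015), so Theorem 4.2 does not contradict their Theorem 5.1. When $\mu=\infty$, the curves used in our proof have $f_X=f_0$ and satisfy $\sup_{t\ge1}t^{\kappa+1}|\phi_m'(t)|\le C$. The loss of polynomial rates is therefore due to dropping the lower bound.

We do not treat $\kappa\ge\beta$, supersmooth designs or data-driven tuning. Our lower bounds do not cover designs, such as the gamma, whose singularity is at an endpoint of the support.

## 5 Particular protocols

### 5.1 Protocols with two possible reports

Suppose that the report is either positive or negative. Let $h_k$ be the probability of a positive report, averaged over the vectors $y$ with $|y|=k$. A perfect test of the group has $h_k=I\{k\ge1\}$, and other sequences describe test errors or dilution.

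**Corollary 5.1.** Assume (A1), (A2) and $J=2$. If $h_k$ is an affine function of $k$, then $\mathcal R_n=n^{-\alpha_1+o(1)}$. Otherwise $n^\epsilon\mathcal R_n\to\infty$ for every $\epsilon>0$, and under (A3) the curve $p$ is not identifiable in $\mathcal M$.

*Proof.* The space $\mathcal V$ is spanned by $1$ and $P(z)=\sum_k\binom\nu kh_k(1-z)^kz^{\nu-k}$. The map from $(h_k)$ to $P$ is one-to-one and sends the affine sequences onto the affine polynomials. In the affine case, $d=\mu=1$. Otherwise $P'$ has a complex zero $z_0$. There $D_0\ge2$ and $\mathbf P\{\zeta(u)\}=\mathbf c_0+\mathbf c_{D_0}u^{D_0}$, so $\mu=\infty$. □

Thus a diluted test whose sensitivity is proportional to the number of positive members admits a polynomial rate, whereas a perfect test of the group does not.

### 5.2 Other protocols

Table 1 gives the indices of several protocols. In rows (i) to (vi), $\mathcal V$ is spanned by monomials. The only possible zero of $\mathbf P'$ is then the origin, and both indices can be read off with $u=z$.

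**Table 1:** Minimax exponents for $\nu\ge3$ and known $f_X$, under (A1) and (A2). For unknown $f_X$, replace each $\alpha_k$ by $\alpha_0$.

| Protocol | Basis of $\mathcal V$ | $d$ | $\mu$ | Exponent |
|---|---|---|---|---|
| (i) Test the whole group | $1,z^\nu$ | $0$ | $\infty$ | $0$ |
| (ii) Test one member | $1,z$ | $1$ | $1$ | $\alpha_1$ |
| (iii) Test every member | $1,z,\ldots,z^\nu$ | $\nu-1$ | $1$ | $\alpha_{\nu-1}$ |
| (iv) Test a pool of $\nu$ or $\nu-1$ members, the size being random and recorded | $1,z^{\nu-1},z^\nu$ | $\nu-1$ | $\nu$ | $\alpha_{\nu-1}$ |
| (v) Split the group into two pools of coprime sizes $2\le k<l$ | $1,z^k,z^l,z^\nu$ | $l$ | $l$ | $\alpha_l$ |
| (vi) Split the group into two halves ($\nu$ even) | $1,z^{\nu/2},z^\nu$ | $0$ | $\infty$ | $0$ |
| (vii) Report whether there are 0, 1–2, or at least 3 positive members ($\nu$ even) | $1,z^\nu,P_*$ | $\nu-1$ | $\nu+1$ | $\min\{\alpha_{\nu-1},1/(\nu+1)\}$ |

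Because $\alpha_d<1/\nu$, the term $n^{-1/\mu}$ matters only when $\mu>\nu$. In particular, protocol (iv) has the same exponent as individual testing, whatever fixed positive probabilities are given to the two pool sizes.

Row (vii) shows that a finite $\mu$ can determine the rate. There $P_*(z)=\int_0^zv^{\nu-3}(1-v)^2\,dv$. Its coefficient of $z^{\nu-1}$ is nonzero, so using $z^\nu$ to define the coordinate at infinity gives $d=\nu-1$. At the origin, solving $P_*(z)=u^{\nu-2}$ gives $z=\lambda_1u+\lambda_2u^2+\cdots$ with $\lambda_1\lambda_2\ne0$. The first three positive powers in the expansion of $\mathbf P$ are therefore $\nu-2$, $\nu$ and $\nu+1$, and $\mu=\nu+1$. When $\kappa$ is large and $\beta$ is close to $\kappa$, the minimax exponent is $1/(\nu+1)$.

## A Proof of Theorems 4.1 and 4.2

### A.1 Two inequalities for the curve

The following inequalities are of Łojasiewicz type. We prove them directly because we need their exponents.

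**Lemma A.1.** (a) If $\mu<\infty$, there is $c_0\in(0,1)$ such that $|z'-z|\le c_0(1+|z|)$ implies

$$|z'-z|\le C\big(\varepsilon^{1/\mu}+\varepsilon|z|\big),\qquad\text{where }\ \varepsilon=|\mathbf P(z')-\mathbf P(z)|/(1+|z|)^D.$$

(b) If $d\ge1$, then $|z'-z|\le C\{1+|\mathbf P(z')-\mathbf P(z)|^{1/d}\}$ for all $z,z'\in\mathbb C$.

*Proof.* Use one of the coordinates of Section 2.3 and write $\mathbf Q=\mathbf P\circ\zeta$. Near a point $z_0$ with $\mu(z_0)<\infty$, put $(e,k)=(D_0,\mu(z_0))$. Near infinity, when $d\ge1$, put $(e,k)=(D,d)$. We claim that

$$|\mathbf Q(u')-\mathbf Q(u)|\ge c|u'-u|^k \tag{A.1}$$

when $u$ and $u'$ are both sufficiently small, or both sufficiently large, respectively.

Assume that $|u'|\le|u|$ and $u\ne0$, and let $\omega$ be an $e$th root of unity closest to $u'/u$. Since $P_*\in\mathcal V$, factorising $u'^e-u^e$ gives

$$|\mathbf Q(u')-\mathbf Q(u)|\ge c|u'^e-u^e|\ge c|u|^{e-1}|u'-\omega u|. \tag{A.2}$$

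In both settings $|u|^{e-1}\ge|u|^{k-1}$ and $|u'-u|\le2|u|$. Hence (A.1) follows if $\omega=1$, or if $|u'-\omega u|\ge|u|/2$.

In the remaining case, $|\mathbf Q'|\le C|u|^{e-1}$ on the segment from $u'$ to $\omega u$. By (A.2) and the triangle inequality,

$$|\mathbf Q(\omega u)-\mathbf Q(u)|\le C|\mathbf Q(u')-\mathbf Q(u)|.$$

Since $\omega\ne1$, the gcd condition gives an index $j$ with $\mathbf c_j(\omega^j-1)\ne0$, where $j\le k$ near $z_0$ and $j\ge k$ near infinity. The left side is therefore at least $c|u|^k$. This proves (A.1).

Part (b) follows from (A.1) when $z$ and $z'$ are both large. When one of them is bounded, it follows from $|\mathbf P(z)|\ge c|z|^D-C$ and $d\le D$.

For (a), choose $\rho$ large and $c_0$ small. If $|z|\ge\rho$, integrating the derivative of a degree $D$ member of $\mathcal V$ from $z$ to $z'$ gives $|\mathbf P(z')-\mathbf P(z)|\ge c|z|^{D-1}|z'-z|$. Thus $|z'-z|\le C\varepsilon|z|$.

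Next, cover $\{|z|\le\rho+1\}$ by finitely many neighbourhoods on which (A.1) holds. Decrease $c_0$ so that $c_0(1+\rho)$ is less than 1 and less than a Lebesgue number of this cover. For $|z|\le\rho$, the points $z$ and $z'$ then lie in a common neighbourhood, and $|z'-z|\le C\varepsilon^{1/\mu}$. □

### A.2 Proof of Theorem 4.1

Put $\sigma(t)=|\hat{\boldsymbol\psi}(t)-\boldsymbol\psi(t)|/|\phi_X(t)|^\nu$. For $t\ge0$,

$$E\sigma^2(t)\le Cn^{-1}(1+t)^{2\nu\beta}. \tag{A.3}$$

**Step 1: Uniform control.** By the moment condition, $\boldsymbol\psi$ is $\gamma$-Hölder continuous, and $\max_j|S_j|\le n^{2/\gamma}$ with probability $1-O(n^{-1})$. On that event, $\hat{\boldsymbol\psi}$ has Lipschitz constant at most $n^{2/\gamma}$. Hoeffding's inequality on a grid of mesh $n^{-3/\gamma}$ therefore gives an event $\mathcal E$, of probability $1-O(n^{-1})$, on which

$$\sup_{|t|\le n}|\hat{\boldsymbol\psi}(t)-\boldsymbol\psi(t)|\le C(\log n/n)^{1/2}.$$

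The loss is bounded, so the complement of $\mathcal E$ contributes $O(n^{-1})$ to the risk. From now on we work on $\mathcal E$. There $\sup_{[0,T_0]}\sigma\le Cc_1^{\nu\beta}$, which is as small as we wish.

If $f_X$ is known, then $|\hat{\mathbf P}-\mathbf P(z)|=\sigma$. If it is unknown, then $|\hat\phi_S/\phi_X^\nu-1|\le\sqrt J\,\sigma$, because $\hat\phi_S$ is the sum of the coordinates of $\hat{\boldsymbol\psi}$. By continuity, $\hat\phi_X/\phi_X$ is the principal $\nu$th root of $\hat\phi_S/\phi_X^\nu$ on $[0,T_0]$. In both cases, on that interval,

$$|\hat\phi_X/\phi_X-1|\le C\sigma,\qquad |\hat{\mathbf P}-\mathbf P(z)|\le C\sigma(1+|z|)^D\le\eta_0(1+|z|)^D. \tag{A.4}$$

**Step 2: Choice of branch.** By (A.4), the true path $z$ satisfies (3.1). The inequality is strict, so a member $\tilde z$ of the dense family satisfies it too.

Consider the continuous function $\varrho=|\tilde z-z|/(1+|z|)$. Both $z(0)$ and $\tilde z(0)$ lie in $[0,1]$, where $\mathbf P$ has a continuous inverse. Hence $\varrho(0)\le c_0/8$ if $\eta_0$ is small. Wherever $\varrho\le c_0$, (3.1), (A.4) and Lemma A.1(a) give $\varrho\le C\eta_0^{1/\mu}\le c_0/8$. By continuity, $\varrho\le c_0/8$ on all of $[0,T_0]$.

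The disc that defines $\hat z(t)$ therefore contains $z(t)$ and lies within distance $c_0\{1+|z(t)|\}$ of it. In particular, $|\mathbf P(\hat z)-\mathbf P(z)|\le2|\hat{\mathbf P}-\mathbf P(z)|$. Lemma A.1(a) and (A.4) now give, on $[0,T_0]$,

$$|\hat\phi_m-\phi_m|\le\begin{cases}C|\phi_X|\sigma^{1/\mu}&\text{if }f_X\text{ is known},\\ C|\phi_X|\sigma^{1/\mu}+C|\phi_m|\sigma&\text{if }f_X\text{ is unknown}.\end{cases} \tag{A.5}$$

By (A.3) and Jensen's inequality,

$$E\int_0^{T_0}|\phi_X|^2\sigma^{2/\mu}\le Cn^{-1/\mu}\int_0^{T_0}(1+t)^{2\nu\beta/\mu-2\beta}\,dt\le C\big(n^{-1/\mu}+T_0^{1-2\beta}\log n\big). \tag{A.6}$$

The last term is $o(n^{-\alpha_{\nu-1}})$, because $(2\beta-1)/(2\nu\beta)>(2\kappa-1)/(2\nu\kappa)=\alpha_\nu$.

**Step 3: Known density, $d\ge1$.** On $(T_0,T]$, Lemma A.1(b) gives $|\hat z-z|\le C(1+\sigma^{1/d})$. By (A.3) and the choice of $T$,

$$E\int_{T_0}^T|\hat\phi_m-\phi_m|^2\le CT_0^{1-2\beta}+Cn^{-1/d}T^{2\nu\beta/d-2\beta+1}=CT_0^{1-2\beta}+CT^{1-2\kappa}.$$

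By (4.1), $\int_T^\infty|\phi_m|^2\le CT^{1-2\kappa}=Cn^{-\alpha_d}$. Combining these bounds with (A.5), (A.6), Plancherel's identity and $\inf_{\mathcal I}f_0>0$ proves the first assertion.

**Step 4: Unknown density.** Here $T=T_0$. The additional term in (A.5) contributes at most $Cn^{-1}T_0^{2\nu\beta-2\kappa+1}\le CT_0^{1-2\kappa}$, and the omitted frequencies contribute at most $CT_0^{1-2\kappa}$. In the same way, (A.3) and (A.4) bound the MISE of $\hat f_X$ on $\mathcal E$ by $CT_0^{1-2\beta}$. On $\mathcal I$ we have $|\hat p-p|\le C(|\hat m-m|+|\hat f_X-f_X|)$. Since $T_0^{1-2\kappa}\asymp(\log n/n)^{\alpha_0}$, the second assertion follows. □

### A.3 From two paths to a lower bound

All our lower bounds come from one construction. We divide $[T,2T]$ into cells of length $\ell$, and on each cell we let $(\phi_X/\phi_0,\phi_m/\phi_0)$ follow one of two paths. In this section and the next, $T$ is a free parameter.

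Fix $q_0\in(0,1)$. Under (A3), let $\ell$ be a sufficiently large constant. Otherwise let $\ell=n^{\epsilon'}$ for a small fixed $\epsilon'>0$.

**Lemma A.2.** Assume (A1) and (A2). For $b=0,1$, let $a_b,v_b:[0,1]\to\mathbb C$ be infinitely differentiable, with $|a_b|=1$ and $(a_b,v_b)=(1,q_0)$ near both endpoints. Put

$$\boldsymbol\Gamma=a_1^\nu\,\mathbf P(v_1/a_1)-a_0^\nu\,\mathbf P(v_0/a_0).$$

These functions, and the numbers $Z\ge1$, $G\ge n^{-1}$ and $L\ge0$, may depend on $n$. Suppose that, for every $k$ and with constants not depending on $n$,

$$\|a_b\|_{C^k}\le C_k,\qquad \|v_b\|_{C^k}\le C_kZ,\qquad \|\boldsymbol\Gamma\|_{C^k}\le C_kL,$$

$$\|v_1-v_0\|_{C^1}\le CG,\qquad \|v_1-v_0\|_2\ge cG.$$

Suppose also that, for a sufficiently small constant $\eta\in(0,1)$,

$$\ell\le T\le n,\qquad Z\le\eta T^{\beta-\kappa},\qquad n\ell T^{-2\nu\beta}L^2\le1. \tag{A.7}$$

If $a_0=a_1=1$, then $\mathcal R_n\ge cT^{1-2\beta}G^2$. For general $a_0$ and $a_1$, the same bound holds for $\mathcal R_n^{\mathrm u}$ provided that $G\to\infty$.

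*Proof.* **Step 1: The hypotheses.** Let $M=\lfloor T/\ell\rfloor$ and $t_j=T+(j-1)\ell$. For $\mathbf b\in\{0,1\}^M$, define real functions $f_{\mathbf b}^\circ$ and $m_{\mathbf b}^\circ$ through their Fourier transforms. At $t=t_j+\ell\tau$, with $0\le\tau\le1$ and $j\le M$, these are

$$\phi_0(t)\,a_{b_j}(\tau)\qquad\text{and}\qquad\phi_0(t)\,v_{b_j}(\tau).$$

At all other $t\ge0$ they are $\phi_0(t)$ and $q_0\phi_0(t)$. They are extended to $t<0$ by conjugation.

Let $w$ denote either $f_{\mathbf b}^\circ-f_0$ or $m_{\mathbf b}^\circ-q_0f_0$. Then $\phi_w$ is smooth and supported in $T\le|t|\le2T$, so $\int w=0$. By (A2) and (A.7), $|\phi_w^{(k)}|\le C_k\eta T^{-\kappa}\ell^{-k}$. Fourier inversion gives

$$|x|^k|w^{(i)}(x)|\le C_{i,k}\,\eta\,T^{i+1-\kappa}\ell^{-k},\qquad i,k\ge0. \tag{A.8}$$

Under (A3), this implies $|w|\le C\eta f_0$, and we take $f_{\mathbf b}=f_{\mathbf b}^\circ$ and $m_{\mathbf b}=m_{\mathbf b}^\circ$.

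Fix $x_0>0$ with $[-2x_0,2x_0]\subset\mathcal I$. If (A3) is not assumed, take a smooth function $0\le\xi\le1$ supported in that interval and equal to 1 on $[-x_0,x_0]$. Define $f_{\mathbf b}$ and $m_{\mathbf b}$ by replacing each $w$ with

$$\xi\cdot\Big(w-\int\xi w\Big/\int\xi\Big).$$

The new perturbation has integral zero and is bounded by $C\eta f_0$. Since $\ell=n^{\epsilon'}$ and $T\le n$, (A.8) with large $k$ shows that the change in $w$ is $O(n^{-K})$ in $L_1$ and $L_2$ for every $K$. The same is true of each derivative of the change, and after multiplication by $x$. Hence $\phi_w$ and $\phi_w'$ change by $O(n^{-K})(1+|t|)^{-\beta-1}$.

In both cases, for small $\eta$, $f_{\mathbf b}$ is a density and $q_{\mathbf b}=m_{\mathbf b}/f_{\mathbf b}$ is uniformly within $C\eta$ of $q_0$. Condition (4.1) holds because $q_0C_1<B$. Thus $(1-q_{\mathbf b},f_{\mathbf b})\in\mathcal M^{\mathrm u}$. If $a_0=a_1=1$, then $f_{\mathbf b}=f_0$ and the pair belongs to $\mathcal M$.

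**Step 2: Separation.** Let $\mathbf b$ and $\mathbf b'$ differ in $H\ge1$ coordinates. Put $h=m_{\mathbf b}^\circ-m_{\mathbf b'}^\circ$ and $\delta=\ell T^{-2\beta}G^2$. By Plancherel's identity,

$$\int h^2\ge cH\delta,\qquad \int x^2h^2\le CH\delta/\ell^2.$$

Because $\ell$ is large, $\int_{-x_0}^{x_0}h^2\ge cH\delta$. The quantity $\|f_{\mathbf b}^\circ-f_{\mathbf b'}^\circ\|_2^2$ is zero if $a_0=a_1=1$, and otherwise is at most $CH\delta/G^2=o(H\delta)$. The changes of order $n^{-K}$ in Step 1 are negligible. Since $f_{\mathbf b}$ is bounded and

$$f_{\mathbf b}(q_{\mathbf b}-q_{\mathbf b'})=(m_{\mathbf b}-m_{\mathbf b'})-q_{\mathbf b'}(f_{\mathbf b}-f_{\mathbf b'}),$$

we obtain

$$\int_{\mathcal I}(q_{\mathbf b}-q_{\mathbf b'})^2\ge cH\delta. \tag{A.9}$$

**Step 3: Closeness of the data.** Suppose that $\mathbf b$ and $\mathbf b'$ differ only in coordinate $j$. Let $g_r$ and $\tilde g_r$ be the corresponding densities (2.1). Let $\Delta_r$ be the difference obtained when (2.1) is evaluated at the functions marked with a circle.

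By (2.2), the Fourier transform of $(\Delta_1,\ldots,\Delta_J)^{\mathrm T}$ is $\pm\phi_0^\nu(t)\boldsymbol\Gamma\{(t-t_j)/\ell\}$ on the $j$th cell, and zero at all other $t\ge0$. Therefore, for every $k\ge0$,

$$\int x^{2k}\Delta_r^2(x)\,dx\le C_k\ell^{1-2k}T^{-2\nu\beta}L^2\le C_k\ell^{-2k}/n. \tag{A.10}$$

Both $m_{\mathbf b}$ and $f_{\mathbf b}-m_{\mathbf b}$ are at least $cf_0$, so $g_r\ge cf_0^{*\nu}$. Write $\mathcal H^2=\sum_r\int(g_r^{1/2}-\tilde g_r^{1/2})^2$.

Under (A3), $f_0^{*\nu}(x)\ge c(1+|x|)^{-2k_0}$, and (A.10) gives $\mathcal H^2\le\sum_r\int\Delta_r^2/g_r\le C/n$.

Without (A3), we still have $g_r\ge c$ on $[-x_0,x_0]$, so

$$\mathcal H^2\le\sum_r\Big\{C\int_{|x|\le x_0}(g_r-\tilde g_r)^2+\int_{|x|>x_0}|g_r-\tilde g_r|\Big\}.$$

By Young's inequality, $g_r-\tilde g_r-\Delta_r$ is $O(n^{-K})$ in $L_1$ and $L_2$. The first integral is $O(1/n)$ by (A.10) with $k=0$. The second is $O(1/n)$ by the Cauchy–Schwarz inequality and (A.10) with large $k$. Again $\mathcal H^2\le C/n$.

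**Step 4: Conclusion.** We use Assouad's lemma (van der Vaart, 1998, Lemma 24.3) in the following form. Suppose that hypotheses indexed by $\{0,1\}^M$ have squared distances at least $\delta'$ times their Hamming distances. Suppose also that the laws $\mathbb P,\mathbb P'$ of the sample under any two neighbouring hypotheses satisfy $\int\min(d\mathbb P,d\mathbb P')\ge A$. Then every estimator has maximal risk at least $M\delta'A/8$.

Here $\delta'=c\delta$ by (A.9), and $\int\min(d\mathbb P,d\mathbb P')\ge\frac12(1-\mathcal H^2/2)^{2n}\ge c$. Since $M\ell\ge T/2$, the lemma follows. □

### A.4 Proof of Theorem 4.2

Let $\theta:[0,1]\to[0,1]$ be smooth, zero near the endpoints, and equal to 1 on $[1/3,2/3]$. Let

$$\chi(\tau)=\exp\big[-1/\{(\tau-1/3)(2/3-\tau)\}\big]\quad\text{for }1/3<\tau<2/3,$$

and $\chi(\tau)=0$ elsewhere. For every $l$ and every $s\in(0,1)$, $|\chi^{(l)}|\le C_{l,s}\chi^{1-s}$. We apply Lemma A.2 three times.

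**Step 1: The term $n^{-\alpha_d}$.** Use the coordinate $\zeta$ at infinity. If $D\ge2$, the integer $g=\gcd\{j>d:\mathbf c_j\ne0\}$ is at least 2, and we put $\omega=e^{2\pi\mathrm i/g}$. If $D=1$, put $\omega=-1$. Let $d'=d$ if $d\ge1$, and let $d'$ be an arbitrarily small positive number if $d=0$. Then

$$\mathbf F(u):=\mathbf P\{\zeta(\omega u)\}-\mathbf P\{\zeta(u)\}=O(|u|^{d'})\qquad\text{as }u\to\infty.$$

For a large fixed $\rho$, take $a_0=a_1=1$ and

$$v_b=(1-\theta)q_0+\theta\,\zeta\{\omega^b(\rho+Z\chi)\},\qquad b=0,1.$$

Outside $[1/3,2/3]$, these paths do not depend on $n$. On that interval, $\boldsymbol\Gamma=\mathbf F(u)$ with $u=\rho+Z\chi$.

To bound the derivatives, let $F$ be analytic on $|u|\ge\rho/2$ with $|F(u)|\le C|u|^e$ for some $e>0$. Cauchy's estimates give $|F^{(i)}(u)|\le Cu^{e-i}$ for $u\ge\rho$. Also $|u^{(l)}(\tau)|\le Cu^{1-s}Z^s$ for $l\ge1$, and $u\le CZ$. By the chain rule, the $k$th derivative of $F\{u(\tau)\}$ is a finite sum of terms bounded by $Cu^{e-is}Z^{is}$, with $i\le k$. If $ks\le e$, each term is at most $CZ^e$.

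Applying this to $\zeta(\omega^b\,\cdot)$ and to $\mathbf F$ gives $\|v_b\|_{C^k}\le C_kZ$ and $\|\boldsymbol\Gamma\|_{C^k}\le C_kZ^{d'}$. Moreover, $v_1-v_0=\lambda(\omega-1)Z\chi+O(1)$, so $\|v_1-v_0\|_2\ge cZ$ for large $Z$. Choose

$$T=(n\ell)^{1/\{2d'\kappa+2(\nu-d')\beta\}},\qquad G=Z=\eta T^{\beta-\kappa},\qquad L=Z^{d'}.$$

Then (A.7) holds, and Lemma A.2 gives

$$\mathcal R_n\ge cT^{1-2\kappa}=c(n\ell)^{-\alpha_{d'}}. \tag{A.11}$$

**Step 2: The term $n^{-1/\mu}$.** If $\mu=1$, this term is dominated by (A.11). Otherwise choose $z_0$ with $\mu(z_0)=\mu$ and use the coordinate $\zeta$ at $z_0$. The integer $g=\gcd\{1\le j<\mu:\mathbf c_j\ne0\}$ is at least 2. With $\omega=e^{2\pi\mathrm i/g}$, take $a_0=a_1=1$ and

$$v_b=(1-\theta)q_0+\theta\,\zeta(\omega^bG\chi),\qquad G=c_2n^{-1/(2\mu)},$$

where $c_2>0$ is a small constant. The two paths agree outside $[1/3,2/3]$, and

$$v_1-v_0=\zeta'(0)(\omega-1)G\chi+O(G^2)\ \text{ in }C^1,\qquad \boldsymbol\Gamma=\sum_{j\ge\mu}\mathbf c_j(\omega^j-1)(G\chi)^j.$$

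We may therefore take $Z=1$ and $L=G^\mu$, with $L=0$ if $\mu=\infty$. The choice $T=\eta^{-1/(\beta-\kappa)}\ell$ satisfies (A.7), so

$$\mathcal R_n\ge c\,\ell^{1-2\beta}n^{-1/\mu}. \tag{A.12}$$

If $\mu=\infty$ and (A3) holds, then $\boldsymbol\Gamma=0$ and no truncation is made in Lemma A.2. All the hypotheses then give the same distribution of the data, although they are separated by (A.9). This proves the assertion about identifiability.

Since $T\asymp\ell$ in this step, the bounds on $\phi_w'$ in the proof of Lemma A.2 also give the derivative bound stated in Remark 4.2.

**Step 3: Unknown density.** Take

$$a_b=e^{2\pi\mathrm ib\theta/\nu},\qquad v_b=a_b(q_0+Z\chi).$$

Wherever $\chi\ne0$ we have $a_1^\nu=1$. Hence $\boldsymbol\Gamma=(e^{2\pi\mathrm i\theta}-1)\mathbf P(q_0)$, which does not depend on $n$. On $[1/3,2/3]$, $v_1-v_0=(e^{2\pi\mathrm i/\nu}-1)(q_0+Z\chi)$. Lemma A.2 applies with $L=1$, $T=(n\ell)^{1/(2\nu\beta)}$ and $G=Z=\eta T^{\beta-\kappa}\to\infty$. It gives

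$$\mathcal R_n^{\mathrm u}\ge c(n\ell)^{-\alpha_0}. \tag{A.13}$$

Finally, combine (A.11), (A.12) and (A.13) with $\mathcal R_n^{\mathrm u}\ge\mathcal R_n$. Under (A3), $\ell$ is constant, which gives the bounds stated with $\epsilon=0$. The remaining bounds follow by taking $\epsilon'$, and also $d'$ when $d=0$, sufficiently small in terms of $\epsilon$. □
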